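# How to Move Any Number of MCMC Chains by the Same Random Permutations, at the Convergence Rate of a Single Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a Markov chain on $M$ states whose transition matrix is doubly stochastic, with entries that are multiples of $1/Q$. Neal (2012) showed that its simulation can be written as a product of random permutations of an extended state space. He asked whether several trajectories moved by the same permutations always behave like independent ones. With his permutations they need not. I construct permutations for which each trajectory is still an exact simulation, and for which, if the chain is ergodic, any $K$ trajectories from distinct states converge jointly to a uniform sample without replacement. For a reversible chain with convergence rate $\lambda\ge 1/2$, the joint rate is exactly $\lambda$, for every $K$ up to the size of the extended space. This costs 30 extra bits of state per trajectory and $O(\log\log M)$ extra random bits per transition, shared by all trajectories. With a larger extension, $O(Q)$ permutations suffice, which is optimal up to a constant factor. I also treat faster chains, non-reversible chains, and non-uniform and continuous distributions. As an application, $K$ chains sharing one random stream reduce the variance of an estimate by a factor of at least $K$, apart from an exponentially small burn-in term.

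## 1 Introduction

A random map that simulates a Markov chain moves every state at once, but the transition probabilities constrain only how it moves one state at a time. The usual maps tend to bring trajectories together. Neal (2012) showed that after an auxiliary variable is added, the maps can be taken to be permutations, or volume-preserving bijections in the continuous case. Murray and Elliott (2012) independently found closely related updates. Later versions by Diluvi, Bloem-Reddy, and Campbell (2023) and by Xu and Campbell (2025) are used to build variational flows.

Trajectories moved by permutations cannot merge, so Neal proposed running many of them from one stream of random numbers. He left open whether their joint motion might nevertheless be non-ergodic in a way that harms the estimates. Section 2 has a simple example where it is. The main result of this paper is a stronger form of his representation, in which the joint motion of any number of trajectories converges as fast as one trajectory does.

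Two earlier theorems have a conclusion of this kind. Caputo, Liggett, and Richthammer (2010) proved Aldous' conjecture that the interchange process on a graph has the same spectral gap as one random walk. That process runs in continuous time, is reversible, and uses an independent clock on every edge. Kassabov (2007) found a bounded number of permutations that mix $K$-tuples at a rate bounded away from one, for all $K$ (see also Kaplan, Naor, and Reingold, 2009). There the motion of a single point cannot be prescribed. The result here has a prescribed chain, simultaneous updates, very little randomness, and the exact rate. Its proof uses both theorems.

The main new step is a bound for an idealized simulation, in which the auxiliary variable is shuffled independently at every state. This includes the square lattice shuffle of Håstad (2006). Singular values of such walks have been bounded, for a fixed number of states, by Braverman, Khot, Lifshitz, and Minzer (2021) and by Amireddy, Behera, Srinivasan, and Sudan (2025). For MCMC the bound must be uniform in the number of states. It must also have no additive error, since the spectral gap may be arbitrarily small.

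The longer proofs are in the appendices. Throughout, $C$ and $c$ are positive absolute constants whose values may change. I have not tried to make them small enough for practical use.

## 2 Permutations that mix all trajectories of a chain with a uniform distribution

Let $\mathcal X=\{0,\dots,M-1\}$ with $M\ge2$, and let $T$ be a doubly stochastic matrix on $\mathcal X$ whose entries are multiples of $1/Q$. Write $\Pi$ for the matrix with all entries $1/M$, and $\|\cdot\|$ for the Euclidean operator norm. Put
$$\lambda=\|T-\Pi\|,\qquad \rho=\lim_{n\to\infty}\|T^n-\Pi\|^{1/n}.$$
I call $\rho$ the *convergence rate*. It equals $\lambda$ when $T$ is reversible.

Let $\mathcal U=\{0,\dots,Q-1\}$. Neal's transition on $\mathcal X\times\mathcal U$ first applies the map $R(x,u)=(x',u')$ given by
$$x'=\max\Big\{y:\ Q\sum_{z<y}T(x,z)\le u\Big\},\qquad u'=u-Q\sum_{z<x'}T(x,z)+Q\sum_{z<x}T(z,x').\tag{1}$$
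It then applies the shift $\sigma_s$, which adds a uniformly drawn $s\in\mathcal U$ to $u$, modulo $Q$. The map $R$ sends the $QT(x,x')$ values of $u$ that lead from $x$ to $x'$ onto a block of consecutive values of $u'$. For each $x'$ these blocks tile $\mathcal U$, so $R$ is a permutation.

Here is an example where sharing the shifts is harmful. Let $M=Q$ be even and $T=\Pi$. The transition is then $(x,u)\mapsto(u,\ x+s \bmod M)$, so
$$x_{2i}=x_0+s_0+s_2+\dots+s_{2i-2}\pmod M.$$
Start $K$ trajectories at distinct even values of $x_0$, with independent uniform values of $u_0$, and average $(-1)^x$ over all of them for an even number, $n$, of iterations. At even times they all report the same random sign, and these signs are independent of each other and of what happens at odd times. The variance is therefore at least $1/(2n)$, whatever the value of $K$ and the length of the burn-in. Independent streams would give $1/(Kn)$.

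To repair this, add a coordinate $w\in\mathcal W=\{1,\dots,r\}$, which $R$ and $\sigma_s$ leave unchanged. Put
$$\Omega=\mathcal X\times\mathcal U\times\mathcal W,\qquad L=rQ,\qquad N=ML,\qquad d=\lceil\log M/\log L\rceil.$$
The $L$ points of $\Omega$ with a given $x$ form the *fibre* $F_x$. Given a list $\mathcal V$ of permutations that map every fibre to itself, define a transition by
$$\Phi=R\,\sigma_s\,v\,v',\tag{2}$$
where $s\in\mathcal U$ and $v,v'\in\mathcal V$ are drawn uniformly and independently at each step. Applying the same $\Phi$ to $K$ points gives a Markov chain on ordered $K$-tuples of distinct points of $\Omega$. Let $P_K$ be its transition matrix, and $\Pi_K$ the matrix of the same size with uniform rows.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $r\ge10^7\varepsilon^{-6}$. There is a list $\mathcal V$ of at most $(2d/\varepsilon)^C$ permutations such that the following hold for every $T$ as above and every $K$ with $1\le K\le N$.*

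*(a) From any initial state, the $x$-coordinate of a trajectory is a Markov chain with transition matrix $T$.*

*(b) For all $n\ge1$,*
$$\|T^n-\Pi\|\ \le\ \|P_K^n-\Pi_K\|\ \le\ 2\max(\lambda,\varepsilon)^{n-1}.\tag{3}$$
*In particular, if $T$ is reversible and $\lambda\ge\varepsilon$, the convergence rate of $P_K$ is exactly $\lambda$.*

*(c) If $T$ is irreducible and aperiodic, so is $P_K$.*

*(d) If $T$ is irreducible and aperiodic, $\rho>0$, and $\varepsilon$ is below a threshold depending only on $T$, then the convergence rate of $P_K$ is exactly $\rho$, whether or not $T$ is reversible.*

Part (a) is the property that Neal established for his permutations, with $u_0$ uniform. The other parts fail for his permutations in general. Taking $K=N$ shows that the product of the maps (2) converges to a uniformly random permutation of $\Omega$.

The list $\mathcal V$ does not depend on $T$, which enters only through one evaluation of (1) per transition. Each member of $\mathcal V$ is a product of at most $(2d/\varepsilon)^C$ elementary moves. Such a move applies one of Kassabov's generators to $(u,w)$, or adds one digit of $x$ to part of $(u,w)$, or swaps two fixed points, or is the inverse of one of these. No table indexed by $\mathcal X$ is needed.

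The idea of the proof is as follows. For independent chains, a function that involves two or more of them in an essential way decays at rate $\lambda^2$ or faster. Appendix A shows that a fixed part of this advantage over $\lambda$ remains when all fibres are shuffled independently, even if every point of $\Omega$ is occupied. Appendix B constructs a short list that imitates independent shuffles. Appendix C shows that the advantage pays for the error in the imitation.

## 3 Extension to non-uniform discrete distributions

Suppose $T$ has rational entries and leaves invariant a distribution proportional to positive integers $\pi(x)$. Following Neal, pass to the set $\{(x,y):0\le y<\pi(x)\}$ and the doubly stochastic matrix
$$T^+((x,y),(x',y'))=T(x,x')/\pi(x').$$
This matrix acts as $T$ on functions of $x$, and as zero on their orthogonal complement. Its values of $\lambda$ and $\rho$ are therefore those of $T$ on the mean-zero functions in $L^2(\pi)$. It also inherits irreducibility, aperiodicity, and reversibility. Theorem 1 applies to $T^+$, with $M=\sum_x\pi(x)$ and with $Q$ a common denominator of its entries.

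## 4 Extension to continuous distributions

Now let $T$ be a transition kernel with invariant probability distribution $\pi$, and let $\lambda$ be its norm on mean-zero functions in $L^2(\pi)$. Let $\Omega=\mathcal X\times(\mathbb R/\mathbb Z)^3$, with the product of $\pi$ and the uniform distribution, and call the first auxiliary coordinate $u$.

Suppose $R$ is a measure-preserving map of $\Omega$, invertible up to null sets, for which the new $x$ is a function of $(x,u)$ and has distribution $T(x,\cdot)$ when $u$ is uniform. Neal's continuous map, with zero shifts, has this form in his coordinates $u^*$, $y^*/\pi(x)$, and $v^*$. So do his maps for general discrete chains and for Metropolis–Hastings updates, if one idle coordinate is added. Let $\sigma_s$ add a uniform $s\in\mathbb R/\mathbb Z$ to $u$.

**Theorem 2.** *For $0<\varepsilon\le1/2$ there is a list $\mathcal V$ of at most $\varepsilon^{-C}$ matrices in $SL_3(\mathbb Z)$, acting on the auxiliary coordinates, such that the maps (2) simulate $T$ exactly and (3) holds on $L^2(\Omega^K)$ for all $K$ and $n$.*

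Here $\Pi$ and $\Pi_K$ are the projections onto constants. The proof, in Appendix D, is much easier than that of Theorem 1. The conclusion concerns initial states with a square-integrable joint density, whereas Theorem 1 covers all distinct initial states.

## 5 Application to estimates from parallel chains

Return to the setting of Theorem 1, and let $a$ be a real function on $\mathcal X$ with mean zero. Let $V_n$ be the variance of the average of $a$ over $n$ iterations of one stationary chain. Run $K\ge2$ trajectories from any distinct states, discard $b\ge1$ iterations, and let $\hat a$ be the average of $a$ over the next $n$ iterations of all trajectories. Then
$$\Big|\,\mathbb E[\hat a^2]-\frac{N-K}{N-1}\,\frac{V_n}{K}\,\Big|\ \le\ N^2\,\|P_2^b-\Pi_2\|\,V_n\ \le\ 2N^2\max(\lambda,\varepsilon)^{b-1}V_n.\tag{4}$$

To prove this, let $Y(p)$ be the $n$-iteration average along the trajectory that is at $p$ at time $b$. Since the transitions are permutations, $\sum_{p\in\Omega}Y(p)=0$ for every random stream. For a uniform pair of distinct points $p,q$, independent of the later transitions, it follows that
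$$\mathbb E\,Y(p)^2=V_n,\qquad \mathbb E\,Y(p)Y(q)=-V_n/(N-1),\qquad \mathbb E\,|Y(p)Y(q)|\le V_n.$$
The first two identities give the main term of (4). The actual distribution of any two trajectories at time $b$ has a density, relative to that of a uniform pair, within $N^2\|P_2^b-\Pi_2\|$ of one. This bounds the error in each of the $K^2$ terms of $\mathbb E[\hat a^2]$, and (4) follows.

Independent stationary chains would give $V_n/K$. The additional factor $(N-K)/(N-1)$ is the small gain from negative correlation that Neal anticipated. When $\lambda<1$, a burn-in of order $\log N/(1-\max(\lambda,\varepsilon))$ makes the error negligible compared with $V_n/K$, for every $K$.

## 6 The amount of randomness required

A transition (2) is a uniform choice among $D=Q|\mathcal V|^2$ permutations, which I count as $\log_2D$ random bits. Take $\varepsilon=1/2$. Then $r=2^{30}$ is allowed, and a transition uses $\log_2Q+O(\log\log M)$ bits for large $M$.

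If instead $r=\max(2^{30},M)$, then $d=1$ and $D=O(Q)$. This order cannot be improved, since (a) alone requires $D\ge Q$ whenever $T$ has an entry equal to $1/Q$. Some positive $\varepsilon$ is also needed in (3). A row of $P_N^n$ has at most $D^n$ non-zero entries, so $\|P_N^n-\Pi_N\|^2\ge D^{-n}-1/N!$, even when $\lambda=0$.

Both economies are possible together if successive permutations may be dependent. The successive choices of $v'$ and $v$ can be read off a random walk on an expander graph with vertex set $\mathcal V$. The shared generator then stores $O(\log(2d/\varepsilon))$ bits, and draws only $\log_2Q+O(\log(1/\varepsilon))$ new bits per transition. Appendix C shows that (a) still holds, as does (3) for the $n$-step transition probabilities. I do not know whether bounded $r$ and $D=O(Q)$ can be achieved together with independent, identically distributed permutations.

## Appendix A: Proof that independent shuffles of the fibres preserve the convergence rate

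All representations are unitary, and a group element is identified with the operator that represents it. For a finite group $G$, let $E_G$ be the average of its elements, which is the orthogonal projection onto the $G$-invariant vectors. Let $\tau_{pq}$ be the transposition of $p$ and $q$. Let $A=\prod_x\mathrm{Sym}(F_x)$.

The irreducible representations of $\mathrm{Sym}(\Omega)$ are indexed by partitions $\mu$ of $N$. Call $j=N-\mu_1$ the *level*. Level 0 is the trivial representation, and level 1 is the action on mean-zero functions on $\Omega$. I use three known facts. The first two are classical (see Diaconis, 1988).

1. A representation of level $j$ occurs in the space of functions on $j$-tuples of distinct points.

2. The sum of all transpositions acts as the scalar $\sum_i\binom{\mu_i}2-\sum_i\binom{\mu'_i}2$, where $\mu'$ is the conjugate partition. This is at most $N(\mu_1-1)/2$. Hence $N^{-1}\sum_{\{p,q\}}(1-\tau_{pq})$ acts as a scalar $\kappa\ge j/2$.

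3. (Caputo, Liggett, and Richthammer, 2010.) Suppose the weighted graph on a set $Y$ with weights $b_{pq}\ge0$ has a Laplacian whose second smallest eigenvalue is $g$. Then $\sum_{\{p,q\}}b_{pq}(1-\tau_{pq})\ge g\,(1-E_{\mathrm{Sym}(Y)})$ in every representation of $\mathrm{Sym}(Y)$.

In this appendix $R$ may be any permutation of $\Omega$. Its *cells* are the sets $F_x\cap R^{-1}F_y$. Its *table* is the doubly stochastic matrix $T(x,y)=|F_x\cap R^{-1}F_y|/L$, and $\lambda=\|T-\Pi\|$. For the map (1), the table is the given transition matrix, and non-empty cells have at least $r$ points.

**Proposition A.** *Suppose every non-empty cell has at least $r$ points. In an irreducible representation of level $j\ge2$, the norm $\Lambda=\|E_ARE_A\|$ satisfies*
$$(1-\lambda^2)\,\Lambda^2\le\Big(\frac{512}{j}+\frac{16}{L}\Big)(1-\Lambda^2),\tag{5}$$
$$1-\Lambda^2\ge\Big(1-\frac{j^2}{r}\Big)(1-\lambda^4).\tag{6}$$

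The following lemma converts a bound on a sum of transpositions into a bound on the angle between two invariant subspaces, with no loss that depends on $M$ or $L$.

**Lemma A.** *Let $H=\sum_{\{p,q\}}b_{pq}(1-\tau_{pq})$, where $b_{pq}=b_{qp}\ge0$ and $\sum_{q\ne p}b_{pq}\le1$ for each $p$. Let the subgroup $G$ contain every $\tau_{pq}$ with $b_{pq}>0$. Suppose $\langle f,Hf\rangle\ge h>0$ for all $A$-invariant unit vectors $f$. Then $\alpha=\|E_GE_A\|$ satisfies $h\alpha^2\le16(1-\alpha^2)$.*

*Proof.* I first show that for every $A$-invariant $f$,
$$\|(1-E_A)Hf\|^2\le16\,\langle f,Hf\rangle.\tag{7}$$
Put $H_p=\sum_{q\ne p}b_{pq}(1-\tau_{pq})$. Then $0\le H_p\le2$ and $\sum_pH_p=2H$. Let $p$ and $q$ lie in the same fibre. The operator $H-H_p-H_q$ commutes with $\tau_{pq}$, and $(1-\tau_{pq})f=0$. Therefore
$$\|(1-\tau_{pq})Hf\|^2=\|(1-\tau_{pq})(H_p+H_q)f\|^2\le8\|H_pf\|^2+8\|H_qf\|^2\le16\,\langle f,(H_p+H_q)f\rangle.$$
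The projections $E_{\mathrm{Sym}(F_x)}$ commute, so $1-E_A\le\sum_x(1-E_{\mathrm{Sym}(F_x)})$. Fact 3, for the complete graph on a fibre with weights $1/L$, now gives
$$\|(1-E_A)Hf\|^2\le\frac1{2L}\sum_x\sum_{\{p,q\}\subset F_x}\|(1-\tau_{pq})Hf\|^2\le8\sum_p\langle f,H_pf\rangle.$$
This is (7).

If $\alpha>0$, take unit singular vectors $f$ and $g$, invariant under $A$ and $G$ respectively, with $E_Ag=\alpha f$. Since $Hg=0$,
$$0=\langle g,Hf\rangle=\alpha\langle f,Hf\rangle+\langle(1-E_A)g,\,(1-E_A)Hf\rangle.$$
By the Cauchy–Schwarz inequality and (7), $\alpha^2\langle f,Hf\rangle^2\le16(1-\alpha^2)\langle f,Hf\rangle$. The lemma follows. ∎

*Proof of Proposition A.* Let $B=R^{-1}AR$. This is the group that permutes each *destination class* $R^{-1}F_y$ within itself, and $\Lambda=\|E_BE_A\|$. We may assume that $\lambda<1$ and $\Lambda>0$, since otherwise both claims are immediate.

To prove (5), let $f$ be any $A$-invariant unit vector. For $x\ne x'$, the number $\Delta(x,x')=\langle f,(1-\tau_{pq})f\rangle$ is the same for all $p\in F_x$ and $q\in F_{x'}$. Fix a set $Y$ with one point in each fibre. By Fact 2,
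$$\kappa=\frac{L^2}{N}\sum_{x<x'}\Delta(x,x')=L\,\Big\langle f,\ \frac1M\sum_{\{p,q\}\subset Y}(1-\tau_{pq})f\Big\rangle.$$
Lemma A, with $G=\mathrm{Sym}(Y)$ and $h=\kappa/L$, gives
$$\|(1-E_{\mathrm{Sym}(Y)})f\|^2\ge\frac{\kappa}{\kappa+16L}.\tag{8}$$

Next let $H$ have weight $1/L$ on each pair of points in a common destination class, and put $S=TT^{\mathsf T}$. There are $L^2S(x,x')$ such pairs between $F_x$ and $F_{x'}$, so
$$\langle f,Hf\rangle=L\sum_{x<x'}S(x,x')\,\Delta(x,x').$$
Every $\Delta(x,x')$ can be evaluated with a transposition inside $Y$. The graph on $Y$ with weights $S(x,x')$ has Laplacian $I-S$, whose second smallest eigenvalue is $1-\lambda^2$. Fact 3 and (8) therefore give
$$\langle f,Hf\rangle\ge(1-\lambda^2)\frac{L\kappa}{\kappa+16L}\ge\frac{1-\lambda^2}{1/L+32/j}.\tag{9}$$
A second use of Lemma A, with $G=B$, proves (5).

To prove (6), assume $j^2<r$, and realize the representation in the functions on $j$-tuples of distinct points. A tuple has a vector of fibres $\mathbf x\in\mathcal X^j$ and a vector of destinations $\mathbf y\in\mathcal X^j$. An $A$-invariant $f$ is a function of $\mathbf x$, and $g=E_Bf$ is a function of $\mathbf y$.

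Write $\sum'$ for a sum over tuples of distinct points, and $\sum$ for a sum over all of $\Omega^j$. Among the tuples with prescribed $(\mathbf x,\mathbf y)$, a fraction at least $(1-j/r)^j\ge1-j^2/r$ have distinct points. Hence
$$\|f-g\|^2={\sum}'|f(\mathbf x)-g(\mathbf y)|^2\ge(1-j^2/r)\sum|f(\mathbf x)-g(\mathbf y)|^2.$$

For a uniform element of $\Omega^j$, the conditional expectation of $f(\mathbf x)$ given $\mathbf y$ is $(T^{\mathsf T})^{\otimes j}f$. This operator is a contraction. It preserves the space of sums of functions of one coordinate. It also preserves the orthogonal complement of that space, where its norm is at most $\lambda^2$. Let $f_1$ be the projection of $f$ onto the first space. Then
$$\sum|f(\mathbf x)-g(\mathbf y)|^2\ge(1-\lambda^4)\sum|f-f_1|^2\ge(1-\lambda^4){\sum}'|f-f_1|^2.$$
Restricted to distinct tuples, $f_1$ has components only at levels 0 and 1, so it is orthogonal to $f$. The last sum is thus at least $\|f\|^2$. Since $\|f-g\|^2=\|f\|^2-\|E_Bf\|^2$, this proves (6). ∎

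The growth with $j$ in (9) has a counterpart for the interchange process. Alon (2026), using a comparison of Hermon, Kozma, and Salez (2026), obtains linear growth for levels up to $N/2$. The argument above does not use their results, and covers all levels.

**Corollary A.** *If $\lambda\le\theta<1$, $\theta>0$, and $r\ge10^7\theta^{-6}$, then at every level $j\ge2$,*
$$1-\Lambda\ge(1+\theta^2/2)(1-\theta).\tag{10}$$

*Proof.* If $j\le1536/\theta^2$, then $j^2/r\le\theta^2/4$, and (6) gives
$$1-\Lambda^2\ge(1-\theta^2/4)(1+\theta^2)(1-\theta^2).$$
Otherwise $512/j+16/L\le\theta^2/2$, since $L\ge r$, and (5) gives
$$1-\Lambda^2\ge(1-\theta^2)/(1-\theta^2/2).$$
In both cases $1-\Lambda^2\ge(1+\theta^2/2)(1-\theta^2)$. In particular $\Lambda\le\theta$, and dividing by $1+\Lambda$ gives (10). ∎

## Appendix B: Proof that a short list can imitate independent shuffles

Let $A_0\subset A$ consist of the permutations that are even on every fibre. Let $A_1$ consist of those that are even on every fibre except possibly $F_0$.

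**Proposition B.** *Let $L\ge100$ and $0<\eta\le1/2$. There is a list $\mathcal V$ of at most $(2d/\eta)^C$ elements of $A_1$ whose average $W$ satisfies $\|W-E_{A_1}\|\le\eta$ in every representation. Each is a product of at most $(2d/\eta)^C$ elementary moves.*

I use the theorem of Kassabov (2007): each alternating group $G$ has an explicit generating set of size at most $C$ such that, for every vector $\xi$ in every representation, $\|\xi-E_G\xi\|$ is at most $C$ times the maximum of $\|g\xi-\xi\|$ over the generators.

For bounded $d$, Bartholdi and Kassabov (2023) note that expansion of $A_0$ can be obtained by Kassabov's methods. The proof below gives the dependence on $d$ that is needed here. Its use of commutators to multiply Boolean functions is the device of Barrington (1989).

*Proof.* Put $\mathcal L=\mathcal U\times\mathcal W$, and let $m$ be the largest odd integer not exceeding $L/5$. Then $m\ge\sqrt L$ and $2m\ge L/4$. Each $x$ has base-$m$ digits $x^{(1)},\dots,x^{(2d)}$. Identify $5m$ of the points of $\mathcal L$ with pairs $(k,e)\in\mathbb Z_m\times\{1,\dots,5\}$. Consider the following moves and their inverses:

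- Kassabov's generators of $\mathrm{Alt}(\mathcal L)$, applied in the same way in all fibres.
- For $1\le i\le2d$, the map $g_i:(x,k,e)\mapsto(x,k+x^{(i)},e)$, which fixes the remaining points.

Each $g_i$ has odd order, so all these moves lie in $A_0$.

Fix a unit vector $\xi$ in a non-trivial irreducible representation of $A_0$. Put $\ell(g)=\|g\xi-\xi\|$, and let $\ell(G)$ be the maximum of $\ell$ over a subgroup $G$. The function $\ell$ is subadditive, and
$$\|\xi-E_G\xi\|\le\ell(G)\le2\|\xi-E_G\xi\|.$$
Let $\delta$ be the maximum of $\ell$ over the moves. The diagonal copy $G_{\rm diag}$ of $\mathrm{Alt}(\mathcal L)$ has $\ell(G_{\rm diag})\le C\delta$. The first three steps show that $\delta\ge cd^{-8}$.

*Step 1: refining partitions.* For a partition $\mathcal P$ of $\mathcal X\times\mathbb Z_m$, let $G_{\mathcal P}$ be the group of maps $(x,k,e)\mapsto(x,k,\gamma(x,k)e)$, where $\gamma$ has values in $\mathrm{Alt}(5)$ and is constant on each part. Let $\mathcal P''$ be the common refinement of $\mathcal P$ and $\mathcal P'$, and let $t=\max(\ell(G_{\mathcal P}),\ell(G_{\mathcal P'}))$. I claim that
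$$\ell(G_{\mathcal P''})\le240\,t.\tag{11}$$

Each of the 15 involutions $z\in\mathrm{Alt}(5)$ is a commutator $[a,b]$. Let $\phi$ and $\psi$ be $\{0,1\}$-valued functions, constant on the parts of $\mathcal P$ and $\mathcal P'$ respectively. Then $z^{\phi\psi}=[a^\phi,b^\psi]$, so $\ell(z^{\phi\psi})\le4t$. These elements generate the abelian group $Z$ of all members of $G_{\mathcal P''}$ for which $\gamma$ has values in $\{1,z\}$.

For a non-trivial character $\chi$ of $Z$, the value $\chi(z^{\phi\psi})$ is $-1$ raised to a non-zero bilinear form in $(\phi,\psi)$ over $\mathbb F_2$. It therefore equals $-1$ for at least a quarter of the pairs $(\phi,\psi)$. Decomposing $\xi$ by characters of $Z$ shows that the average of $\ell(z^{\phi\psi})^2$ is at least $\|\xi-E_Z\xi\|^2$. Hence $\ell(Z)\le8t$.

Every element of $\mathrm{Alt}(5)$ is a product of two involutions. Every element of $G_{\mathcal P''}$ is thus a product of 30 elements taken from the 15 groups $Z$, which proves (11).

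*Step 2: separating the fibres.* The partition by the value of $k$ gives a subgroup of $G_{\rm diag}$. The partition by the value of $k+x^{(i)}$ gives the conjugate of that subgroup by $g_i$. Each of these $2d+1$ groups has $\ell\le C\delta$, and the common refinement of the partitions is the partition into single points.

Applying (11) along a balanced binary tree, and using $240<2^8$, shows that the group $G_*$ for the partition into points has $\ell(G_*)\le Cd^8\delta$. A bound of the same form holds for all conjugates of $G_*$ by $G_{\rm diag}$.

*Step 3: examining one fibre.* The representation is a tensor product of irreducible representations of $\mathrm{Alt}(\mathcal L)$, one for each fibre. Choose a fibre whose factor is non-trivial, and let $\Gamma\cong\mathrm{Alt}(5)^m$ be the part of $G_*$ that acts on that fibre alone. By Schur's lemma, the average of $1-E_{g\Gamma g^{-1}}$ over $g\in G_{\rm diag}$ is a scalar $q$, equal to the normalized trace of $1-E_\Gamma$. Step 2 gives $q\le(Cd^8\delta)^2$.

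Every element of $\mathrm{Alt}(\mathcal L)$ is a product of five conjugates of elements of $\Gamma$. To see this, write it as $ab$ with $a^2=b^2=1$. An even involution consists of at most $L/4\le2m$ disjoint double transpositions, so it is a product of two such conjugates. If $a$ and $b$ are odd, write $ab=(a\tau)(\tau\tau')(\tau'b)$, where $\tau$ and $\tau'$ are transpositions occurring in $a$ and $b$. The middle factor is even and moves at most four points, so it is one such conjugate. All the conjugating elements can be taken even, because each factor used commutes with some transposition.

In the chosen tensor factor, let $|g|$ be the Hilbert–Schmidt norm of $g-1$, defined using the normalized trace. This is subadditive and invariant under conjugation. For $g\in\Gamma$ we have $g-1=(g-1)(1-E_\Gamma)$, so $|g|\le2\sqrt q$. Hence $|g|\le10\sqrt q$ throughout $\mathrm{Alt}(\mathcal L)$. The average of $|g|^2$ over this group is 2, so $q\ge1/50$. It follows that $\delta\ge cd^{-8}$.

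*Step 4: amplification.* List the $O(d)$ moves, including inverses, together with equally many copies of the identity. The average $W_0$ of this list is positive semidefinite, and $\langle\xi,(1-W_0)\xi\rangle\ge c\delta^2/d$. So $\|W_0\|\le1-cd^{-17}$ in every non-trivial irreducible representation of $A_0$.

Now use the derandomized squaring of Rozenman and Vadhan (2005). For $\alpha\le1/2$, there are explicit regular multigraphs on any number of vertices, of degree at most $\alpha^{-C}$, whose walk matrix is within $\alpha$ in norm of the uniform matrix $J$. Powers of constant-degree expanders will do (see Hoory, Linial, and Wigderson, 2006). Such a walk matrix is $(1-\alpha)J$ plus $\alpha$ times a contraction. Index a list by the vertices, and replace it by the list of products along directed edges. If the old average has norm at most $\beta$, the new one has norm at most $(1-\alpha)\beta^2+\alpha$.

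With $\alpha=1/100$, each round multiplies $1-\beta$ by at least $1.2$ while $\beta\ge1/4$. So $O(\log2d)$ rounds give the bound $\beta=1/4$. After that take $\alpha=\beta^2$, which replaces $\beta$ by $2\beta^2$, and stop when $\beta\le\eta$. In this phase $2\beta$ is squared in each round, so the product of the degrees is at most $\eta^{-C}$. The size of the list and the lengths of its words are thus at most $(2d/\eta)^C$.

Finally, fix a transposition $\tau$ in $F_0$, and replace each $v$ in the list by the two elements $v$ and $v\tau$. Since $E_{A_1}=E_{A_0}(1+\tau)/2$, the resulting list has the required properties. ∎

## Appendix C: Proof of Theorem 1

Take $\mathcal V$ from Proposition B with $\eta=\varepsilon^2/8$, and write $E=E_{A_1}$. Then $WE=EW=E$. Let $\Sigma$ be the average of the shifts $\sigma_s$, which is an orthogonal projection. The average of $\Phi$ is $R\Sigma W^2$, and $P_K$ is its adjoint in the representation on functions of distinct $K$-tuples. The only invariant vectors there are the constants. So upper bounds can be proved separately in each non-trivial irreducible representation.

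The first task is to show that restricting to $A_1$ loses nothing.

**Lemma C.** *Let $R$ be any permutation whose table has $\lambda<1$ and whose non-empty cells have at least two points. Then $ERE=E_ARE_A$.*

*Proof.* We have $E=\sum_IE_I$, where $I$ ranges over subsets of $\mathcal X\setminus\{0\}$. Here $E_I$ projects onto the vectors on which $A$ acts by the product of its signs on the fibres $F_x$ with $x\in I$. In particular, $E_\emptyset=E_A$.

Suppose $E_{I'}RE_I\ne0$. If $T(x,y)>0$, there is a transposition $\tau$ in $F_x$ such that $R\tau R^{-1}$ is a transposition in $F_y$. Evaluating $E_{I'}R\tau E_I$ in these two ways shows that $x\in I$ exactly when $y\in I'$. Hence $T1_{I'}=1_I$.

Since $T$ is doubly stochastic, $|I|=|I'|$, and so $T$ preserves the norm of the mean-zero function $1_{I'}-|I'|/M$. As $\lambda<1$, this function is zero. Since $0\notin I'$, we get $I=I'=\emptyset$. ∎

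**Part (a).** Given the past and the current $v$ and $v'$, the shift makes $u$ uniform without changing $x$. Equation (1) then draws the next $x$ from $T(x,\cdot)$.

**Part (b).** The lower bound follows from (a), by considering functions of the $x$-coordinate of the first trajectory. For the upper bound, put $\theta=\max(\lambda,\varepsilon)$. We may assume $\theta<1$.

At level 1, write $P$ for the adjoint of $R\Sigma W^2$. Here $E$ projects onto mean-zero functions of $x$, on which $P$ acts as $T$. Also $\|(1-E)P\|\le\eta$. From $P^n=P^{n-1}EP+P^{n-1}(1-E)P$ we get
$$\|P^n\|\le\theta^{n-1}+\eta\,\|P^{n-1}\|.$$
Since $\eta\le\theta/2$, induction gives $\|P^n\|\le2\theta^{n-1}$.

Now consider a level of at least 2. Each $R\sigma_s$ has table $T$, so Lemma C and Corollary A give
$$1-\|ER\Sigma E\|\ge(1+\theta^2/2)(1-\theta).\tag{12}$$
The next step is the usual estimate for the zig-zag product (Reingold, Vadhan, and Wigderson, 2002), with $R$ in the role of their rotation map. Write $W=(1-\eta)E+\eta W'$, where $W'=E+(W-E)/\eta$ is a contraction. Expanding both copies of $W$ gives
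$$\|WR\Sigma W\|\le1-(1-\eta)^2\big(1-\|ER\Sigma E\|\big)\le\theta.$$
The last inequality holds because $(1-\eta)^2(1+\theta^2/2)\ge(1-\varepsilon^2/4)(1+\varepsilon^2/2)\ge1$. Finally,
$$(R\Sigma W^2)^n=R\Sigma W\,(WR\Sigma W)^{n-1}\,W,$$
which has norm at most $\theta^{n-1}$.

**Part (c).** It suffices to exclude eigenvalues of modulus one in non-trivial irreducible representations. Suppose $R\Sigma W^2\xi=\omega\xi$, with $\xi\ne0$ and $|\omega|=1$. No factor can then reduce the norm of $\xi$. This gives in turn $E\xi=\xi$, $\Sigma\xi=\xi$, and $R\xi=\omega\xi$. So $\xi$ is fixed by the alternating group of every set $R^iF_x$.

The alternating groups of two overlapping sets, each with at least three points, generate the alternating group of their union. Hence $\xi$ is fixed by the alternating group of each connected component of the family of sets $R^iF_x$. These components are unions of fibres, and $R$ permutes them, so the chain $T$ moves among them deterministically. If $T$ is irreducible and aperiodic, there is only one component. Since $A_1$ also contains a transposition, $\xi$ is fixed by all of $\mathrm{Sym}(\Omega)$, a contradiction.

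**Part (d).** Put $\lambda_n=\|T^n-\Pi\|$. Since $0<\rho<1$, we can fix $n$ such that $T^n$ has positive entries, $\lambda_n\le1/4$, and $\lambda_n^2<\rho^{n+1}$. Limits below are as $\varepsilon\to0$, which forces $L\to\infty$. Let
$$\Psi=R\sigma_{s_n}\,a_{n-1}\,R\sigma_{s_{n-1}}\cdots a_1\,R\sigma_{s_1},$$
with the $s_i\in\mathcal U$ and $a_i\in A_1$ independent and uniform. The average of $E\Psi E$ is $(ER\Sigma)^nE$.

Follow two distinct points, drawn uniformly from one fibre, through the factors of $\Psi$. Before each use of $R$, given the fibres visited so far, they form a uniform distinct pair in their current fibres. This is within $1/L$ in total variation of an independent pair. Each entry of the table of $\Psi$ therefore has mean $T^n(x,y)$ and variance $O(n/L)$. So this table tends to $T^n$ in probability, and with probability tending to one every cell contains at least a fixed positive fraction of $L$ points.

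Apply Lemma C and Proposition A to $\Psi$, using (6) for $j\le L^{1/3}$ and (5) for larger $j$. After averaging over $\Psi$, this gives $\|(ER\Sigma)^nE\|\le\lambda_n^2+o(1)$, uniformly over all levels $j\ge2$. Replacing each $W^2$ by $E$ then shows that, for small $\varepsilon$,
$$\|(R\Sigma W^2)^{n+1}\|\le\lambda_n^2+o(1)+(n+1)\eta^2<\rho^{n+1}.$$
The spectral radius at these levels is thus below $\rho$. At level 1 the operator $P$ is block triangular. One diagonal block is $T$ on mean-zero functions, and the other has norm at most $\eta$. Its spectral radius is $\rho$ once $\eta<\rho$. ∎

**The dependent stream of Section 6.** Take $\mathcal V$ with accuracy $\eta/3$, and a regular multigraph on $\mathcal V$ of degree $\eta^{-O(1)}$ whose walk matrix $G$ satisfies $\|G-J\|\le\eta/3$. Use every second position of a stationary walk on this graph as the next member of $\mathcal V$ to be applied. The shifts remain independent, so (a) is unaffected.

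On the tensor product of $\ell^2(\mathcal V)$ with a representation, let $\widehat V$ be block diagonal with blocks $v\in\mathcal V$. Put
$$\widehat W=(G\otimes1)\,\widehat V\,(G\otimes1),\qquad\widehat E=J\otimes E.$$
Then $\widehat W\widehat E=\widehat E\widehat W=\widehat E$ and $\|\widehat W-\widehat E\|\le\eta$. The average of $n$ transitions is the compression of $((1\otimes R\Sigma)\widehat W^2)^n$ to vectors that are constant in the first factor. The proof of (b) applies with $\widehat W$ and $\widehat E$ in place of $W$ and $E$.

## Appendix D: Proof of Theorem 2

The group $SL_3(\mathbb Z)$ has Kazhdan's property (T) (see Bekka, de la Harpe, and Valette, 2008). Thus in every representation, the lazy average of its twelve elementary generators has norm at most $1-c$ on the complement of the invariant vectors. Let $\mathcal V$ list all words of a suitable length $O(\log(1/\varepsilon))$ in these generators and twelve copies of the identity. Then $\|W-E\|\le\eta=\varepsilon^2/8$, where $E$ now projects onto the $SL_3(\mathbb Z)$-invariant vectors.

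Exactness of the simulation, and the lower bound in (3), follow as in Appendix C. For the upper bound, assume $\theta=\max(\lambda,\varepsilon)<1$. The mean-zero functions on $\Omega^K$ form an orthogonal sum of copies of $L_0^2(\Omega)^{\otimes j}$ for $1\le j\le K$, where the subscript denotes mean zero. Each copy is preserved by all the maps involved. For $j=1$, the level 1 argument of Appendix C applies unchanged.

For $j\ge2$, expand in Fourier series in the auxiliary coordinates. Every non-zero frequency in $(\mathbb Z^3)^j$ has an infinite orbit under $SL_3(\mathbb Z)$, so a square-integrable invariant function depends on the $x$-coordinates alone. The range of $E$ is therefore $L_0^2(\pi)^{\otimes j}$. There $ER\Sigma E$ acts as the adjoint of $T^{\otimes j}$, whose norm is $\lambda^j\le\theta^2$. Since $1-\theta^2\ge(1+\theta^2/2)(1-\theta)$, inequality (12) holds, and the rest of the proof of Theorem 1(b) gives (3). ∎
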